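# From Markov chain sampling to optimal continuous sampling of images of bounded variation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Magnetic Resonance Imaging (MRI) acquires Fourier coefficients along continuous trajectories. Chauffert, Ciuciu, Weiss and Gamboa proposed to draw such trajectories from a reversible Markov chain. We determine how far this can be improved by changing the chain, the trajectory or the decoder. We consider $m$ noiseless samples at integer frequencies, and the worst-case root mean square error over images with values in $[0,1]$ and total variation at most one. In two dimensions, the best error for a random continuous trajectory is of order exactly $m^{-1/3}$, with no logarithmic factor. In dimension $d\ge2$ the exponent is $d/(2d^2-2d+2)$. No deterministic continuous trajectory attains this order. In two dimensions, the best stationary reversible chain without jumps has error of order $(\log m/m)^{1/4}$ after $m$ steps, which is worse than a plain scan of the low frequencies. An explicit second order chain attains $m^{-1/3}$ up to a factor $\log^2m$.

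## I. Introduction

Compressed sensing shortens MRI acquisition by measuring a small part of the $k$-space [3]. For two-dimensional discrete images of bounded total variation, $m$ independent samples from a suitable density give an error $m^{-1/2}$ up to logarithms [4], [5]. Nearly optimal rates for freely chosen frequencies are also known for a range of Besov classes [6]. A scanner, however, has to move continuously.

Chauffert, Ciuciu, Weiss and Gamboa [1] enforce continuity with a stationary reversible Markov chain $P$. They prove that $O(L^2s^2\log n/\epsilon(P))$ steps recover all $s$-sparse vectors of length $n$, where $L$ is a coherence parameter and $\epsilon(P)$ is the spectral gap. Their experiments measure the $L^2$ error on an image. This error grows when jumps become rare, and they report encouraging results for second order chains. The sequel [2] argues against random walks from experiments and a bound on $\epsilon(P)$, and turns to travelling salesman paths. These works leave open what error continuous sampling can achieve at all.

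Guarantees for sampling along lines are known for images with structured sparsity [7], [8]. Short sampling trajectories for bandlimited functions are studied in [9]. The closest lower bound we know is that of Jaming, Negreira and Romero [10], who limit the undersampling of compressible signals along spirals. To our knowledge, the optimal error for a given trajectory length was not known.

We find it for bounded images of bounded variation. Set
$$\rho=\frac{d}{2(d^2-d+1)},$$
so that $\rho=1/3$ for $d=2$ and $\rho=3/14$ for $d=3$.

- For every $d\ge2$, the optimal risk of a continuous scheme with $m$ steps is of order $m^{-\rho}$. The lower bound allows randomness, adaptivity and any decoder (Propositions 1 and 3).
- Deterministic continuous schemes lose an unbounded factor (Proposition 2).
- For $d=2$, the optimal risk of a stationary reversible chain without jumps is of order $(\log m/m)^{1/4}$ (Propositions 4 and 5). For Metropolis chains with power law densities, counting only distinct samples does not improve the exponent (Proposition 6).
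- For $d=2$, a second order chain with total variation minimization has error $O(m^{-1/3}\log^2m)$ with high probability, for all images of the class at once (Proposition 7).

### Notation

Images are functions on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, with $d\ge2$, in the class
$$\mathcal F=\{f:\mathbb T^d\to[0,1]\ :\ \mathrm{TV}(f)\le1\}.$$
We write $e_k(x)=e^{2\pi ik\cdot x}$, $|k|=\max_i|k_i|$ and $B_r=\{k\in\mathbb Z^d:|k|\le r\}$. Boxes of frequencies consist of integer points. The spectrum of $f$ is the support of $\hat f$. Constants $c,C>0$ depend only on $d$ unless indicated.

A *scheme* is a random sequence $X_1,\dots,X_m\in\mathbb Z^d$, with range $\Omega$, together with a decoder. The decoder computes $\tilde f$ from the values $\hat f(X_t)$ and the random choices of the scheme. The scheme is *adaptive* if $X_t$ may depend on earlier measurements. A *jump* is a step with $|X_{t+1}-X_t|>1$, and a scheme without jumps is *continuous*. The *risk* is
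$$\sup_{f\in\mathcal F}\big(\mathbb E\|\tilde f-f\|_2^2\big)^{1/2}.$$

Fix a smooth even function $\chi$ on $\mathbb R^d$, equal to $1$ for $|\xi|\le1/2$ and to $0$ for $|\xi|\ge1$. For $M=1,2,4,\dots$, let $S_Mf=\sum_k\chi(k/M)\hat f(k)e_k$. Put $f_1=S_1f$ and $f_M=S_Mf-S_{M/2}f$ for $M\geq2$. Then $f_M$ is real and has spectrum in $B_M$.

For $f\in\mathcal F$ we have $\|f(\cdot-y)-f\|_1\le C|y|$. Hence $\|f-S_Mf\|_1\le C/M$, while $\|S_Mf\|_\infty\le C$. It follows that
$$\|f_M\|_\infty\le C_0,\qquad\|f_M\|_1\le\frac{C_0}M,\qquad\sum_{|k|\ge M}|\hat f(k)|^2\le\|f-S_Mf\|_2^2\le\frac CM.\tag{1}$$
In particular, scanning a low-frequency cube gives risk $O(m^{-1/(2d)})$.

## II. Theoretical results

### A. Lower bounds for continuous sampling

A hole in $\Omega$ hides an oscillating patch of the image. The larger the hole, the smaller the patch, and the less total variation it costs. For an adaptive scheme, $\Omega$ denotes here the set sampled when the image is the constant $1/2$.

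**Lemma 1.** *Let $G\subset\mathbb Z^d$ have $N$ elements, and suppose that $D=G-G\subset B_{N-1}$. If, for some $z\in[N,2N)^d$, the set $\Omega$ misses both sets $\pm(z+D)$ with probability at least $1/2$, then the risk is at least $c|D|^{-1/2}$. In particular, for every integer $R\ge1$,*
$$\mathbb E|\Omega+B_R|\le\tfrac12R^{d^2}\quad\Longrightarrow\quad\text{risk}\ge cR^{-d/2}.\tag{2}$$

*Proof.* Let $F=|N^{-1}\sum_{k\in G}e_k|^2$. Its spectrum is $D$, and $0\le F\le F(0)=1$, $\|F\|_1=1/N$. Cauchy–Schwarz gives $1=F(0)^2\le|D|\,\|F\|_2^2$.

Put $h=c_0F\,\mathrm{Re}\,e_z$. Its spectrum consists of the disjoint sets $\pm(z+D)\subset B_{3N}$, so $\|h\|_2^2\ge c_0^2/(2|D|)$. Bernstein's inequality for trigonometric polynomials gives $\mathrm{TV}(h)\le CN\|h\|_1\le Cc_0$. Thus $f_\pm=\frac12\pm h\in\mathcal F$ if $c_0$ is small enough.

When $\Omega$ misses the spectrum of $h$, the scheme runs on $f_+$ and on $f_-$ exactly as on $1/2$. It then returns the same $\tilde f$ for both, and
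$$\|\tilde f-f_+\|_2^2+\|\tilde f-f_-\|_2^2\ge2\|h\|_2^2.$$
Taking expectations proves the first claim.

For (2), take $G=[0,R)^d$ and $N=R^d$. If $\Omega$ meets $\pm(z+D)$, then $z$ or $-z$ belongs to $\Omega+B_R$. Summed over the $N^d$ choices of $z$, the probabilities of these events total at most $\mathbb E|\Omega+B_R|\le N^d/2$. One of them is therefore at most $1/2$. ∎

**Proposition 1.** *Every scheme with $m$ steps and at most $J-1$ jumps in expectation, adaptive or not, has risk at least*
$$c\min\{m^{-\rho},\ J^{-1/(2d-2)}\}.$$
*In particular, every continuous scheme has risk at least $cm^{-\rho}$.*

*Proof.* The first sample and each jump add at most $(2R+1)^d$ points to $\Omega+B_R$. Any other step adds at most $d(2R+1)^{d-1}$. Hence
$$\mathbb E|\Omega+B_R|\le C(JR^d+mR^{d-1}).\tag{3}$$
Apply (2) with $R=\lceil C'\max\{J^{1/(d^2-d)},m^{1/(d^2-d+1)}\}\rceil$ and $C'$ large. ∎

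The guarantees of [1] are uniform: one realization must serve all signals. For such guarantees the order $m^{-\rho}$ cannot be reached. The proof looks for additive structure among the unsampled frequencies, as Bourgain did for the Walsh system [11, Appendix]. A related gap, between Fourier and general linear measurements, appears in [6].

**Proposition 2.** *Let $r_m$ be the infimum of the risks of deterministic continuous schemes with $m$ steps. Then $m^\rho r_m\to\infty$.*

*Proof.* Fix an integer $b\ge2$ and let $m$ be large. Set
$$R=\big\lceil(C_1m/b^d)^{1/(d^2-d+1)}\big\rceil,\qquad N=bR^d,$$
so that $N^d\ge C_1mR^{d-1}$ and $R\le m$.

Call a point $z$ of the grid $R\mathbb Z^d\cap[N,2N)^d$ *free* if $\Omega$ misses $\pm(z+B_R)$. If $z$ is not free, the cube $z+[0,R)^d$ lies in $\Omega+B_{2R}$ or in its opposite. These cubes are disjoint, so at most $2|\Omega+B_{2R}|/R^d$ points are not free. By (3), at least half of the $(N/R)^d$ grid points are free, provided that $C_1=C_1(d)$ is large.

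Some row of the grid is thus at least half free. Its length $N/R$ tends to infinity with $m$. Szemerédi's theorem [12] states that a subset of density at least $1/2$ in a long enough interval contains an arithmetic progression of any prescribed length. We obtain free points $z+jv$, $|j|<b$, with $|v|\ge R$ and $(b-1)|v|<N/2$.

Let $G=\{0,v,\dots,(b-1)v\}+[0,R)^d$ and $D=G-G$. Then $|G|=N$, $D\subset B_{N-1}$ and $|D|\le2^{d+1}N$. Moreover, $\Omega$ misses $\pm(z+D)$. Lemma 1 gives
$$r_m\ge cN^{-1/2}\ge c'\,b^{d\rho-1/2}\,m^{-\rho},$$
with $c'$ independent of $b$. Since $d\rho>1/2$ and $b$ is arbitrary, the claim follows. ∎

### B. An optimal random trajectory

We cut each frequency band into cubes and place a curved arc at a random position in each cube. As in Fourier restriction theory, curvature makes the point spread function of an arc decay in all directions. This is what avoids a logarithmic loss.

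Let $\gamma(u)=(u,u^2,\dots,u^d)$ and let $U$ be uniform on $[0,1)$. For an integer $R\ge1$, let $\mu$ be the law of $\lfloor R\gamma(U)\rfloor$, rounded coordinatewise. Each coordinate of $\lfloor R\gamma(u)\rfloor$ increases by unit steps. The support of $\mu$ is therefore covered by a continuous trajectory in $[0,R)^d$ with at most $dR$ points. Put $\phi=\sum_k\mu(k)e_k$ and $p=2(d^2+1)$.

**Lemma 2.** *We have $\|\phi\|_\infty\le1$ and $\|\phi\|_p^p\le CR^{-d}$.*

*Proof.* The first bound is clear. Van der Corput's estimate for polynomial phases [13] gives $|\mathbb Ee^{i\xi\cdot\gamma(U)}|\le C|\xi|^{-1/d}$. Let $V$ be a sum of $r=d^2+1$ independent copies of $\gamma(U)$. Its characteristic function is integrable on $\mathbb R^d$, so $V$ has a bounded density. Consequently
$$\mu^{*r}(k)\le\mathbb P\big(0\le RV_i-k_i<r\text{ for all }i\big)\le CR^{-d}.$$
By Parseval's identity, $\|\phi\|_{2r}^{2r}=\sum_k\mu^{*r}(k)^2\le CR^{-d}$. ∎

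Let $R\le M$. Tile $\mathbb Z^d$ by cubes $Q$ of side $R$, and keep those that meet $B_{2M}$. Draw independent uniform points $U_Q\in Q$, and sample the arcs $U_Q+\operatorname{supp}\mu$. Visiting the cubes in serpentine order joins the arcs into a continuous trajectory that starts and ends at the origin. Its length is at most
$$C(M/R)^dR+CM\le C'M^dR^{1-d}.\tag{4}$$

Define
$$w(k)=R^d\sum_Q\mu(k-U_Q),\qquad Wg=\mathrm{Re}\sum_kw(k)\hat g(k)e_k.$$
The operator $W$ uses only sampled coefficients, and plays the role of the matrix $W_m$ of [1]. We apply to $Wg$, pointwise, the soft threshold $T_\tau(y)=\operatorname{sign}(y)(|y|-\tau)_+$ of [14]. Treating aliasing as noise to be thresholded is the heuristic of [3].

**Lemma 3.** *Let $g$ be real, with spectrum in $B_M$, $\|g\|_\infty\le1$ and $\|g\|_1\le1/M$. If $R^d/M\le\theta\le1$ and $\tau=\theta^{2/5}$, then*
$$\mathbb E\|T_\tau(Wg)-g\|_2^2\le C\theta^{2/5}/M.$$

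*Proof.* For $k\in B_M$ we have $k-\operatorname{supp}\mu\subset B_{2M}$, so $\mathbb Ew(k)=1$. Therefore $\zeta=Wg-g$ equals $\sum_Q\mathrm{Re}(Z_Q-\mathbb EZ_Q)$, where
$$Z_Q(x)=R^d\int g(x-y)\,\phi(y)\,e_{U_Q}(y)\,dy.$$

Let $H=R^d\,|g|*|\phi|$. Then $|Z_Q(x)|\le H(x)\le R^d/M\le1$. By Bessel's inequality, and since $|g|,|\phi|\le1$,
$$\sum_Q\mathbb E|Z_Q(x)|^2\le R^d\sum_{u\in\mathbb Z^d}\Big|\int g(x-y)\phi(y)e_u(y)\,dy\Big|^2\le R^d\int|g(x-y)\phi(y)|^2dy\le H(x).$$

Rosenthal's inequality [15] states that independent centered variables satisfy
$$\mathbb E\Big|\sum Y_i\Big|^{2p}\le C_p\Big[\Big(\sum\mathbb EY_i^2\Big)^p+\sum\mathbb E|Y_i|^{2p}\Big].$$
It gives $\mathbb E|\zeta(x)|^{2p}\le C(H(x)^p+H(x)^{2p-1})\le C'H(x)^p$. By Young's inequality and Lemma 2,
$$\mathbb E\|\zeta\|_{2p}^{2p}\le CR^{dp}\|g\|_1^p\|\phi\|_p^p\le C\theta^{p-1}/M.\tag{5}$$

If $|\zeta(x)|\le\tau$, then $T_\tau(g(x)+\zeta(x))$ lies between $0$ and $g(x)$, and within $2\tau$ of $g(x)$. As $T_\tau$ is $1$-Lipschitz, in all cases
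$$|T_\tau(g+\zeta)-g|\le\min(|g|,2\tau)+(|\zeta|-\tau)_+.$$
The square of the right side is at most $4\tau|g|+2\tau^{2-2p}|\zeta|^{2p}$. Integrating and using (5), we obtain
$$\mathbb E\|T_\tau(Wg)-g\|_2^2\le\frac CM\big(\theta^{2/5}+\theta^{(p-1)/5}\big).$$
Since $p\ge3$, this proves the lemma. ∎

**Proposition 3.** *For every $d\ge2$ and $m\geq1$, there is a nonadaptive random continuous scheme with $m$ steps and risk at most $Cm^{-\rho}$.*

*Proof.* Let $N$ be a power of two. For each dyadic $M\le N$, set $\theta_M=(M/N)^{11/4}$.

If $M\theta_M<1$, scan all of $B_M$, which gives $f_M$ exactly. Otherwise apply Lemma 3 to $g=f_M/C_0$, with $\theta=\theta_M$ and $R=\lfloor(M\theta_M)^{1/d}\rfloor$. This is possible because $\hat f_M(k)$ is a known multiple of $\hat f(k)$. In both cases we obtain an estimate $\tilde f_M$ with
$$\mathbb E\|\tilde f_M-f_M\|_2^2\le C\theta_M^{2/5}/M=CN^{-1}(M/N)^{1/10}.$$
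By the triangle inequality and (1), the estimate $\tilde f=\sum_{M\le N}\tilde f_M$ has risk at most $CN^{-1/2}$.

By (4), in both cases the number of steps spent on band $M$ is at most
$$CM^d(M\theta_M)^{-(d-1)/d}=CN^{1/(2\rho)}\,(M/N)^{\,d-\frac{15(d-1)}{4d}}.$$
The last exponent equals $d+\frac{15}{4d}-\frac{15}4\ge\sqrt{15}-\frac{15}4>0$. Concatenating the trajectories at the origin thus takes at most $CN^{1/(2\rho)}$ steps. Take the largest $N$ for which this is at most $m$. Bounded values of $m$ are covered by $\tilde f=0$. ∎

### C. Reversible Markovian sampling

Let $P$ be a transition matrix on a finite subset of $\mathbb Z^d$, with $P(k,k')=0$ when $|k-k'|>1$. Assume that it is reversible with respect to a positive probability $\pi$, which is otherwise arbitrary. As in [1], let $P^{(\alpha)}=(1-\alpha)P+\alpha\tilde P$, where $\tilde P(k,k')=\pi(k')$. The chain $X_1,\dots,X_m$, with $m\ge2$, has this transition matrix and starts from $\pi$. We write
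$$\mathcal E(\varphi)=\tfrac12\sum_{k,k'}\pi(k)P(k,k')\big(\varphi(k)-\varphi(k')\big)^2.$$

The next lemma sums a classical capacity estimate (compare [16]) over all translates of a box. The sum no longer depends on $P$ or $\pi$.

**Lemma 4.** *If $\psi:\mathbb Z^d\to\mathbb R$ has finite support and equals $1$ on $B_R$, then*
$$\mathbb E|\Omega+B_R|\le e\Big[(1+\alpha m)\|\psi\|_2^2+m\max_{|v|\le1}\|\psi(\cdot+v)-\psi\|_2^2\Big].$$

*Proof.* Fix $z$, and let $A$ be the set of states in $z+B_R$. Let $\sigma\ge0$ be the number of transitions needed to reach $A$. Put $\beta=1-1/m$ and $u(k)=\mathbb E_k\beta^\sigma$. Then $u=1$ on $A$, and $(I-\beta P^{(\alpha)})u=0$ outside $A$.

The form $\mathcal Q(\varphi)=\langle\varphi,(I-\beta P^{(\alpha)})\varphi\rangle_\pi$ is symmetric and positive definite. Hence $u$ minimizes it among functions equal to $1$ on $A$. Moreover,
$$\mathcal Q(u)=\langle1,(I-\beta P^{(\alpha)})u\rangle_\pi=\pi(u)/m.$$
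With $\psi_z=\psi(\cdot-z)$, Markov's inequality gives
$$\mathbb P(z\in\Omega+B_R)\le\beta^{1-m}\pi(u)\le em\,\mathcal Q(\psi_z)\le e\big[(1+\alpha m)\pi(\psi_z^2)+m\mathcal E(\psi_z)\big].$$
Summing over $z\in\mathbb Z^d$ proves the claim. ∎

**Proposition 4.** *Let $d=2$. For every such chain and every decoder, the risk is at least*
$$c\min\{m^{-1/4},\ (1+\alpha m)^{-1/2}\}.$$
*If $\alpha\le m^{-1/2-\delta}$ with $0<\delta\le1/2$, in particular if $\alpha=0$, the risk is at least $c_\delta(\log m/m)^{1/4}$.*

*Proof.* Let $\lambda\ge2$. Take $\psi=1$ on $B_R$, and $\psi(k)=(1-\log(|k|/R)/\log\lambda)_+$ elsewhere. Then $\|\psi\|_2^2\le C\lambda^2R^2$. The increments of $\psi$ at $k$ vanish unless $R\le|k|\le\lambda R+1$, and are then at most $C/(|k|\log\lambda)$. Lemma 4 yields
$$\mathbb E|\Omega+B_R|\le C\big[(1+\alpha m)\lambda^2R^2+m/\log\lambda\big].$$
By (2), the risk is at least
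$$c\min\big\{\lambda^{-1}(1+\alpha m)^{-1/2},\ (\log\lambda/m)^{1/4}\big\}.$$
Take $\lambda=2$ for the first claim and $\lambda=2m^{\delta/4}$ for the second. ∎

*Remark 1.* For $d\ge3$ and $\alpha=0$, the choice $\lambda=2$ gives $\mathbb E|\Omega+B_R|\le C(R^d+mR^{d-2})$. The risk is then at least $cm^{-d/(2(d^2-d+2))}$. These chains therefore miss the optimal exponent in every dimension $d\geq2$.

For the rest of Section II, $d=2$. The Metropolis chain for $\pi$ on $B_N$ moves to each of the four lattice neighbours $k'$ of $k$ that lie in $B_N$ with probability $\frac14\min\{1,\pi(k')/\pi(k)\}$. Otherwise it stays at $k$.

We use two standard facts on a lattice rectangle $B$ with sides between $r$ and $3r$: the Poincaré inequality and the logarithmic bound on effective resistance [17], [18]. Let $\mathcal D_B(\varphi)$ be the sum of the squared increments of $\varphi$ over the edges of $B$. With the variance taken under the uniform law on $B$,
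$$\mathrm{Var}_B(\varphi)\le C\mathcal D_B(\varphi),\qquad\max_{k,k'\in B}|\varphi(k)-\varphi(k')|^2\le C\log(2r)\,\mathcal D_B(\varphi).\tag{6}$$

**Proposition 5.** *For a suitable $N\asymp\sqrt{m/\log m}$, run the stationary Metropolis chain for $\pi(k)\propto(1+|k|)^{-1}$ on $B_N$, with $\alpha=0$. The decoder $\tilde f=\sum_{k\in\Omega}\hat f(k)e_k$ has risk at most $C(\log m/m)^{1/4}$.*

*Proof.* We may assume that $m$ is large. Let $N$ and $r,M\le N$ be powers of two. Fix $k_0\in B_M$ and a function $\varphi$ with $\varphi(k_0)=0$. Let $a_r$ be its uniform mean on $B_r$.

Since $\pi(k)\asymp1/(N(1+|k|))$, we have $\mathcal D_{B_r}(\varphi)\le CNr\,\mathcal E(\varphi)$. By (6),
$$a_M^2\le CNM\log(2N)\,\mathcal E(\varphi),\qquad|a_r-a_{r/2}|\le C\sqrt{Nr\,\mathcal E(\varphi)}\quad(r\geq2).$$
Sum this geometric series and use (6) again. For every $r$, the mean of $\varphi^2$ on $B_r$ is then at most $C(N^2+NM\log(2N))\mathcal E(\varphi)$. Since $\pi\le C\sum_r(r/N)\,\mathrm{Unif}(B_r)$, we get
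$$\pi(\varphi^2)\le t_M\,\mathcal E(\varphi),\qquad t_M=C_2\max\{N^2,\ NM\log(2N)\}.$$

Delete the row and column $k_0$ from $P$. The resulting matrix is self-adjoint in $L^2(\pi)$ and has nonnegative entries. Its norm is therefore its largest eigenvalue, which is at most $1-1/t_M$. Thus $\mathbb P(k_0\notin\Omega)\le e^{-(m-1)/t_M}$.

Take the largest $N$ with $C_2N^2\log(2N)\le m-1$. Then $\mathbb P(k_0\notin\Omega)\le N^{-1}+e^{-N/M}$. Grouping frequencies into dyadic shells and using (1),
$$\mathbb E\|\tilde f-f\|_2^2\le\frac CN+\sum_{M\le N}\frac CM\big(N^{-1}+e^{-N/M}\big)\le\frac{C'}N.\qquad∎$$

The experiments of [1] fix the proportion of distinct coefficients rather than the number of steps. With this count, reversibility alone is no obstruction, since a reversible chain can wander along any prescribed path. For the usual Metropolis chains the obstruction remains.

**Proposition 6.** *Fix $a\ge0$. Run the Metropolis chain for $\pi(k)\propto(1+|k|)^{-a}$ on any box $B_N$, without jumps, until it has visited $m$ distinct frequencies, where $2\le m\le|B_N|$. For every initial law and every decoder, the risk is at least $c_a(m\log m)^{-1/4}$.*

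*Proof.* Constants may depend on $a$. Tile $\mathbb Z^2$ by squares of side $R\ge2$. Consider a square $Q$ that meets $B_N$ but not $B_{2R}$. Let $k$ be its first visited point. From that visit, follow the chain for the $\sigma$ steps it needs to reach distance $R$ from $k$, ignoring the stopping rule.

On the rectangle $(k+B_R)\cap B_N$, the density $\pi$ varies by a bounded factor. Between neighbours it varies by a factor $1+O(1/R)$. Each permitted move thus has probability $\frac14+O(1/R)$, and each forbidden move would lead away from $k$. The squared Euclidean distance to $k$ therefore grows by at most $C$ per step in conditional mean. Optional stopping gives $\mathbb E\sigma\ge cR^2$.

Starting from a site $y$, the expected number of visits to $y$ before exit equals $\pi(y)$ times the effective resistance from $y$ to the exit set, for the conductances $\pi P$ [17]. By (6), this is at most $C\log R$. So the excursion visits at least $cR^2/\log R$ distinct sites in expectation. All of them lie in $Q+B_R$.

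Let $k_*$ be the last sampled frequency, and put $\Omega'=\Omega\cup(k_*+B_{2R})$. If $Q$ meets $\Omega$, the whole excursion lies in $\Omega'$. By the strong Markov property,
$$\mathbb E|\Omega'\cap(Q+B_R)|\ge\frac{cR^2}{\log R}\,\mathbb P(Q\cap\Omega\ne\emptyset).$$
The sets $Q+B_R$ have bounded overlap, and only boundedly many squares meet $B_{2R}$. Summing over $Q$ gives $\mathbb E|\Omega+B_R|\le C(m+R^2)\log R$.

The proof of (2) does not use the number of steps. Apply it with $R=\lceil C'(m\log m)^{1/4}\rceil$. ∎

### D. Second order Markovian sampling

Let $N$ be a power of two. For $|j|\le N$, set $q(j)=\kappa/(1+|j|)$, where $\kappa\asymp1/\log N$ is such that $\sum_jq(j)=1/8$.

The chain moves in $B_N$ by unit steps parallel to the axes. Suppose that it has reached $k$ by a step along axis $i$.

- With probability $q(k_i)$ it *turns*: it steps along the other axis, in a uniformly chosen direction that stays in $B_N$.
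- Otherwise it goes straight on, reversing if it would leave $B_N$.

The law of $X_{t+1}$ depends only on $(X_{t-1},X_t)$. The first step is arbitrary.

We recall a consequence of the restricted isometry property.

**Theorem 1** ([19]; [20, Chs. 6 and 12]). *Let $s\ge1$ and $0<\eta<1$. Draw at least $Cs(\log^4(2n)+\log(1/\eta))$ independent uniform frequencies in $\mathbb Z/n\mathbb Z$. With probability at least $1-\eta$, every $y\in\mathbb C^n$ whose discrete Fourier transform vanishes at these frequencies satisfies $\|y\|_2\le Cs^{-1/2}\|y\|_1$.*

When $2s>n$, this holds because all frequencies are drawn with the stated probability. We combine the theorem with the tensorization argument of Indyk and Szarek [21].

**Lemma 5.** *Let $N$ be large, $s=\lceil\sqrt N\log N\rceil$ and $m\ge C_3N^{3/2}\log^6N$. With probability at least $1-N^{-2}$, for every dyadic $M\le N$ and every $g$ with spectrum in $B_M\setminus\Omega$,*
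$$\|g\|_2\le CM\|g\|_1/s.$$

*Proof.* Without turns, the motion along a line has period $4N$, and visits each site of the line once or twice per period. The probability of no turn in $4N$ steps thus lies between $3/4$ and $e^{-1/8}$. The probability that the next turn occurs within $4N$ steps, at position $j$ on the line, is at least $\frac34q(j)$.

Fix an axis $i$, and cut time into blocks of $12N$ steps. In a given block, let $A_j$ be the event that the following happen in succession:

1. The chain already moves along axis $i$, or turns to it within $4N$ steps.
2. Its next turn occurs within $4N$ steps, at $k_i=j$.
3. It makes no turn in the next $4N$ steps.

These events are disjoint. On $A_j$, the whole line $\{k\in B_N:k_i=j\}$ is sampled. Given the past of the block, $A_j$ has probability at least $c_1q(j)$.

Fix $M$ and put $n=2M+1$. When $A_j$ occurs with $|j|\le M$, retain $j$ with probability
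$$\frac{c_1\kappa/(1+M)}{\mathbb P(A_j\mid\text{past})},$$
using auxiliary randomness. The outcome of a block now has a law that does not depend on the past. So the outcomes are independent, each block retains a value with probability at least $c_1\kappa$, and retained values are uniform on $\{-M,\dots,M\}$.

By Chernoff's bound, at least $cC_3s\log^4N$ values are retained, except with probability $N^{-3}$. If $C_3$ is large, Theorem 1 applies to them with $\eta=N^{-3}$. A union bound makes its conclusion hold for both axes and all $M$, with probability at least $1-N^{-2}$.

On this event, let $g$ be as in the statement. For $x\in\mathbb T^2$, form the $n\times n$ array $y(a,b)=g(x+(a,b)/n)$. Its discrete Fourier transform vanishes on the sampled lines. The inequality of Theorem 1 therefore holds for each row and each column of $y$. By Minkowski's inequality,
$$\|y\|_2\le\frac C{\sqrt s}\Big(\sum_b\Big(\sum_a|y(a,b)|\Big)^2\Big)^{1/2}\le\frac C{\sqrt s}\sum_a\|y(a,\cdot)\|_2\le\frac{C^2}s\|y\|_1.$$
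Finally, $\|y\|_2=n\|g\|_2$ for every $x$, and the mean of $\|y\|_1$ over $x$ is $n^2\|g\|_1$. ∎

**Proposition 7.** *Let $m$ be large, and let $N$ be the largest power of two with $C_3N^{3/2}\log^6N\le m$. Run the second order chain for $m$ steps. With probability at least $1-1/m$, for every $f\in\mathcal F$, every solution $\tilde f$ of*
$$\min\ \mathrm{TV}(g)\quad\text{subject to}\quad0\le g\le1,\quad\hat g=\hat f\text{ on }\Omega$$
*satisfies $\|\tilde f-f\|_2\le Cm^{-1/3}\log^2m$.*

*Proof.* Since $f$ is feasible, $\tilde f\in\mathcal F$. Let $h=\tilde f-f$. Each $h_M$ has spectrum in $B_M\setminus\Omega$, and $\|h_M\|_1\le2C_0/M$ by (1). Lemma 5 gives $\|h_M\|_2\le C/s$ for $M\le N$. Hence
$$\|h\|_2\le C\log N/s+\|h-S_Nh\|_2\le C'N^{-1/2}.$$
It remains to note that $N\asymp m^{2/3}/\log^4m$, and that $N^{-2}\le1/m$ for large $m$. ∎

## III. Results and discussion

The table collects the orders of the risk in two dimensions.

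| Scheme with $m$ steps | Risk |
|---|---|
| Best stationary reversible chain, no jumps | $(\log m/m)^{1/4}$ |
| Low-frequency square, or best set of parallel Cartesian lines | $m^{-1/4}$ |
| Second order chain of Section II-D | between $m^{-1/3}$ and $m^{-1/3}\log^2m$ |
| Best deterministic continuous scheme | $\gg m^{-1/3}$, at most $m^{-1/3}\log^2m$ |
| Best continuous scheme | $m^{-1/3}$ |

The upper bound in the second row comes from (1). For the lower bound, let $\Omega=\{-\ell,\dots,\ell\}\times\Lambda$, with $\ell$ fixed, $\Lambda$ possibly random and $|\Omega|\le m$. Put $N=\lceil2\sqrt m\rceil$. If $\ell<N$, apply Lemma 1 with $G=\{0\}\times[0,N)$. Otherwise $|\Lambda|\le N/8$, and the lemma applies with $G=[0,N)\times\{0\}$ after averaging over $z_2$. This supports the choice made in [1] of using randomness in every direction of the $k$-space.

In terms of worst-case peak signal-to-noise ratio, the exponents $1/4$, $1/3$ and $1/2$ correspond to about $1.5$, $2$ and $3$ dB per doubling of $m$. Proposition 4 also quantifies the trade-off in $\alpha$ observed in [1]. To reach risk $O(m^{-1/3})$, the chain $P^{(\alpha)}$ needs at least order $m^{2/3}$ random restarts. The scheme of Proposition 3 needs none.

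These are asymptotic worst-case statements, and we have run no experiments. The hard images are small patches of fine texture, so a narrower image class may allow better rates. Noise and bounds on the acceleration of the trajectory are not modelled. We have not determined the exact loss for deterministic schemes, nor proved that Remark 1 is sharp for $d\ge3$.

## IV. Conclusion

For noiseless samples of bounded images of bounded variation, the optimal risk of continuous sampling is of order $m^{-d/(2d^2-2d+2)}$. Randomness is necessary to attain it, and adaptivity does not improve it. In two dimensions, no choice of density, transition matrix or decoder lets a stationary reversible chain without jumps match a low-frequency scan with the same number of steps. One step of memory is enough to reach the optimal exponent $1/3$.

## References

[1] N. Chauffert, P. Ciuciu, P. Weiss and F. Gamboa, "From variable density sampling to continuous sampling using Markov chains," arXiv:1307.6960, 2013.

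[2] N. Chauffert, P. Ciuciu, J. Kahn and P. Weiss, "Variable density sampling with continuous trajectories," *SIAM J. Imaging Sci.*, vol. 7, 2014.

[3] M. Lustig, D. Donoho and J. Pauly, "Sparse MRI: The application of compressed sensing for rapid MR imaging," *Magn. Reson. Med.*, vol. 58, 2007.

[4] F. Krahmer and R. Ward, "Stable and robust sampling strategies for compressive imaging," *IEEE Trans. Image Process.*, vol. 23, 2014.

[5] B. Adcock, N. Dexter and Q. Xu, "Improved recovery guarantees and sampling strategies for TV minimization in compressive imaging," arXiv:2009.08555.

[6] J. W. Siegel, "Nearly optimal bounds on the Fourier sampling numbers of Besov spaces," arXiv:2508.13991.

[7] C. Boyer, J. Bigot and P. Weiss, "Compressed sensing with structured sparsity and structured acquisition," arXiv:1505.01619.

[8] C. Poon, "On Cartesian line sampling with anisotropic total variation regularization," arXiv:1602.02415.

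[9] K. Gröchenig, J. L. Romero, J. Unnikrishnan and M. Vetterli, "On minimal trajectories for mobile sampling of bandlimited fields," arXiv:1312.7794.

[10] P. Jaming, F. Negreira and J. L. Romero, "The Nyquist sampling rate for spiraling curves," arXiv:1811.01771.

[11] O. Guédon, S. Mendelson, A. Pajor and N. Tomczak-Jaegermann, "Majorizing measures and proportional subsets of bounded orthonormal systems," arXiv:0801.3556.

[12] E. Szemerédi, "On sets of integers containing no $k$ elements in arithmetic progression," *Acta Arith.*, vol. 27, 1975.

[13] E. M. Stein and S. Wainger, "Oscillatory integrals related to Carleson's theorem," *Math. Res. Lett.*, vol. 8, 2001.

[14] D. Donoho, "De-noising by soft-thresholding," *IEEE Trans. Inf. Theory*, vol. 41, 1995.

[15] H. P. Rosenthal, "On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables," *Israel J. Math.*, vol. 8, 1970.

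[16] C. Kipnis and S. R. S. Varadhan, "Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions," *Comm. Math. Phys.*, vol. 104, 1986.

[17] D. Levin and Y. Peres, *Markov Chains and Mixing Times*, 2nd ed., AMS, 2017.

[18] A. Chandra, P. Raghavan, W. Ruzzo, R. Smolensky and P. Tiwari, "The electrical resistance of a graph captures its commute and cover times," *Comput. Complexity*, vol. 6, 1996.

[19] M. Rudelson and R. Vershynin, "On sparse reconstruction from Fourier and Gaussian measurements," *Comm. Pure Appl. Math.*, vol. 61, 2008.

[20] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*, Birkhäuser, 2013.

[21] P. Indyk and S. Szarek, "Almost-Euclidean subspaces of $\ell_1^N$ via tensor products: a simple approach to randomness reduction," arXiv:1001.0041.
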